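# Finite Precision Guarantees for Deep Pipelined Conjugate Gradients by Treating the Shifts as Phantom Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pipelined Conjugate Gradient (CG) methods overlap each global reduction with $l$ matrix-vector products. We study whether this can be done stably with one product per iteration, in the normwise rounding model with error level $\epsilon$.

The answer is negative for deterministic methods that reproduce CG exactly and use every product to extend the Krylov subspace. One sufficiently small error can be amplified by $2^j$ in the $j$-th Lanczos relation at condition number at most 3. At condition number at most $\kappa$, it can be amplified by a constant times $(\kappa/192)^{\lfloor(2l+1)/3\rfloor}$ in the residual gap. This applies to the recurrences proposed as stable by Cools, Cornelis and Vanroose.

A small departure from exact equivalence changes the answer. We keep their vector recurrences, in the Chebyshev basis, and obtain the coefficients from a regularized Gram recurrence. Suppose the spectrum lies in $[0,2]$, $m\ge l$, and $m^3(l\epsilon)^{1/3}$ is small. Then $m$ steps run without breakdown. They produce the exact Lanczos coefficients of a matrix whose eigenvalues lie within $O(m^3(l\epsilon)^{1/3})$ of the original eigenvalues or the $l$ shifts. If this distance is also small compared with the distance of those points from 0 and 2, the solver obeys a Greenbaum-type convergence bound. When $\epsilon$ is below a fixed inverse power of $\kappa+l$, one restart gives backward error $O(\epsilon)$. No assumption on the conditioning of a Krylov basis is needed.

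**Index Terms.** Krylov subspace methods, Pipelining, Latency hiding, Conjugate Gradients, Backward stability, Attainable accuracy, Lower bounds.

## 1 Introduction

The Conjugate Gradient method [1] solves a symmetric positive definite system $Ax=b$ with one sparse matrix-vector product (SpMV) and a few vector operations per iteration. On large parallel machines its running time is often dominated by the global reductions in its dot products. Pipelined methods let SpMVs proceed while a reduction is in flight. The p-CG method of Ghysels and Vanroose [2] overlaps one SpMV with each reduction, and the p($l$)-CG method [3] overlaps $l$ of them.

The additional recurrences in these methods amplify rounding errors [5], [6], [9]. Proposed remedies include residual replacement [5], shifts [7], and recomputation with a second SpMV per iteration [8]. Cools, Cornelis and Vanroose [4] introduced intermediate auxiliary bases into p($l$)-CG and observed much better accuracy at the cost of one SpMV per iteration. They argued that their recurrences propagate no rounding errors, and left square root breakdowns and delayed convergence unresolved.

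For the classic Lanczos method there is a satisfactory theory. Paige [10] showed that the computed vectors satisfy three local conditions. Greenbaum [11] deduced that the computation is exact for a larger matrix with eigenvalues in small intervals around those of $A$. Chen [12] recently gave a simpler construction, for which Knyazev [13] gives explicit bounds. Chen and Carson [8] note that Greenbaum's hypotheses had not been verified for any of the variants they discuss. For $s$-step methods, the analogous bounds of [15], [16] involve the condition numbers of the computed bases. We know of no earlier guarantee of this type for a deep pipeline that is free of such quantities.

This work proves two complementary results.

* **Exact equivalence prevents stability.** Every deterministic pipelined method that reproduces CG exactly, and has no redundant SpMV, strongly amplifies some small rounding errors (Theorem 1). In particular, the claim in [4] that no propagation occurs is incorrect.
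* **A small change in the coefficients restores it.** The errors in the recurrences of [4] evolve like components along eigenvectors whose eigenvalues are the shifts. The dot products do not see these *phantom eigenvalues*, so CG does nothing to control them. We make them visible by scalar operations alone. If the precision is high enough, as an explicit polynomial function of $l$, the iteration count and the condition number, the resulting method cannot break down and satisfies the Paige–Greenbaum theory with $l$ additional eigenvalues (Theorems 2 and 3).

The intermediate bases are due to [4], and Chebyshev bases are standard in $s$-step methods [20]. Our scalar recurrence is related to the modified Chebyshev algorithm [21]. Its regularization resembles shifted Cholesky QR [17] and the use of fictitious process noise in Kalman filtering [18]. The new ingredient is that the regularization and the rounding errors obey the same linear recurrence. Normalizing the former therefore bounds the latter.

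Section 2 sets out the recurrences and the rounding model. Section 3 proves the lower bounds. Section 4 derives and analyzes the new method, and Section 5 treats its convergence and accuracy. Section 6 concludes.

## 2 Deep pipelined recurrences

### 2.1 The auxiliary bases in exact arithmetic

Let $A\in\mathbb R^{n\times n}$ be symmetric with spectrum in $[0,2]$. For a positive definite matrix this scaling requires only an upper bound on $\|A\|$. Put $B=A-I$, and let $b\neq0$, $x_0=0$ and $l\ge1$. Norms are Euclidean, and rows and columns are numbered from zero. The Lanczos vectors satisfy $v_0=b/\|b\|$ and

$$\delta_jv_{j+1}=(B-\gamma_jI)v_j-\delta_{j-1}v_{j-1},\qquad \delta_{-1}=0. \tag{1}$$

We write $T_j$ for the $j\times j$ symmetric tridiagonal matrix with diagonal entries $1+\gamma_i$ and off-diagonal entries $\delta_i$.

Let $\mathcal T_k$ be the Chebyshev polynomials, and put $P_0=1$ and $P_k=\sqrt2\,\mathcal T_k$ for $k\ge1$. Then

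$$tP_k=a_{k-1}P_{k-1}+a_kP_{k+1},\qquad a_{-1}=0,\quad a_0=2^{-1/2},\quad a_k=\tfrac12\ \ (k\ge1).$$

Let $J$ be the $l\times l$ symmetric tridiagonal matrix with zero diagonal and off-diagonal $a_0,\dots,a_{l-2}$, and let $f=a_{l-1}e_{l-1}$. We have $P_k(J)e_0=e_k$ for $k<l$. The eigenvalues of $I+J$ are

$$\sigma_k=1+\cos\frac{(2k+1)\pi}{2l},\qquad 0\le k<l,$$

which are the Chebyshev shifts of [4] for the interval $[0,2]$.

Define $Z_j=[P_0(B)v_j,\dots,P_{l-1}(B)v_j]$ and $z_j=P_l(B)v_j$. Then $v_j=Z_je_0$ and $BZ_j=Z_jJ+z_jf^T$. With $Z_{-1}=0$ and $z_{-1}=0$, relation (1) gives

$$\begin{aligned}
\delta_jZ_{j+1}&=Z_j(J-\gamma_jI)+z_jf^T-\delta_{j-1}Z_{j-1},\\
\delta_jz_{j+1}&=(B-\gamma_jI)z_j-\delta_{j-1}z_{j-1}.
\end{aligned}\tag{2}$$

These are the recurrences of [4, Sec. 4.1], with Chebyshev polynomials in place of Newton polynomials. Only the second line needs an SpMV.

Put $X_j=[Z_j,Z_{j-1}]$ and $Y_j=[X_j,z_j]$. The first line of (2) reads $X_{j+1}=Y_jK_jD_j$, where

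$$M_j=\begin{pmatrix}J-\gamma_jI&I\\-\delta_{j-1}I&0\end{pmatrix},\qquad
K_j=\begin{pmatrix}M_j\\ f^T\quad 0\end{pmatrix},\qquad
D_j=\begin{pmatrix}\delta_j^{-1}I&0\\0&I\end{pmatrix}.$$

Each column of $K_j$ has at most four nonzero entries.

**Lemma 1.** *If $\|Bu_k-a_{k-1}u_{k-1}-a_ku_{k+1}\|\le g$ for $0\le k<l$, then $\|u_k\|\le\sqrt2\|u_0\|+2l^2g$ for $0\le k\le l$.*

*Proof.* Without defects, $u_k=P_k(B)u_0$. The defect at index $i<k$ enters $u_k$ multiplied by $-a_i^{-1}\mathcal U_{k-1-i}(B)$, where $\mathcal U_r$ is the Chebyshev polynomial of the second kind. Since $\|\mathcal U_r(B)\|\le r+1$, summation gives the bound. ∎

### 2.2 Finite precision and the Paige–Greenbaum theory

We exclude overflow and underflow and assume that scalar operations have relative error at most $\epsilon$. We also assume

$$\|\mathrm{fl}(Ay)-Ay\|\le\epsilon\|y\|,\qquad |\mathrm{fl}(y^Tz)-y^Tz|\le\epsilon\|y\|\|z\|.$$

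In standard floating point arithmetic, $\epsilon$ can be taken as $O(n^{3/2})$ times the unit roundoff. The constants $c$, $C$ and those implicit in $O(\cdot)$ are absolute. In particular, they do not depend on $l$ or on the iteration count.

The next lemma is known. The construction is due to Chen [12], building on Paige [14], and a bound of this order is given by Knyazev [13, Prop. 3.2]. We include the proof for completeness.

**Lemma 2.** *Let $\hat B$ be symmetric and let $q_0,\dots,q_k$ be unit vectors. Suppose that, for $0\le j<k$, we have $\delta_j>0$ and*

$$\|(\hat B-\gamma_jI)q_j-\delta_{j-1}q_{j-1}-\delta_jq_{j+1}\|\le\nu,\qquad \delta_j|q_j^Tq_{j+1}|\le\nu.$$

*Then there is a symmetric $\tilde B$ with $\|\tilde B-I_{k+1}\otimes\hat B\|=O(k^3\nu)$ for which exact Lanczos, started from $(q_0,0,\dots,0)$, produces these coefficients.*

*Proof.* Let $Q=[q_0,\dots,q_k]$ and write $Q^TQ=I+U+U^T$ with $U$ strictly upper triangular. The matrix $S=I-(I+U)^{-1}$ is strictly upper triangular and satisfies

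$$(I-S)^TQ^TQ(I-S)=I-S^TS.$$

Hence $\|S\|\le1$. By telescoping, the matrix $W$ obtained by stacking the blocks $Q(I-S)S^r$, $0\le r\le k$, has orthonormal columns. Its first column is $(q_0,0,\dots,0)$.

Let $Q',W'$ consist of the first $k$ columns, and let $U',S'$ be the leading $k\times k$ blocks. Let $\underline T$ be the $(k+1)\times k$ tridiagonal matrix of the $\gamma_j,\delta_j$, and put $F=\hat BQ'-Q\underline T$.

The matrix $N=U\underline T-\underline TU'$ is upper triangular, with diagonal entries $\delta_jq_j^Tq_{j+1}-\delta_{j-1}q_{j-1}^Tq_j$. By the symmetry of $Q'^T\hat BQ'$, its entries above the diagonal are those of $F^TQ'-Q'^TF$. Thus $\|N\|\le2k\nu$.

Since $S\underline T-\underline TS'=(I-S)N(I-S')$, we obtain $\|S^r\underline T-\underline TS'^r\|\le8rk\nu$. Each block of $R=(I\otimes\hat B)W'-W\underline T$ therefore has norm $O(k^{5/2}\nu)$, so $\|R\|=O(k^3\nu)$. The matrix $W'^TR$ is symmetric, and

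$$\tilde B=I\otimes\hat B-RW'^T-W'R^T+W'(W'^TR)W'^T$$

satisfies $\tilde BW'=W\underline T$. ∎

### 2.3 Scope and limitations

The results are worst-case statements in the model above, and no experiments are reported. The upper bounds show that logarithmically many bits suffice, but their polynomial factors are too large to certify typical double precision runs. The lower bounds concern the amplification of sufficiently small errors. They do not cover methods that spend additional SpMVs on recomputation or restarts. Preconditioning is covered only when $A$ is a symmetrically preconditioned operator whose application obeys the rounding model.

## 3 Why rounding errors propagate

### 3.1 The recurrence for the gaps

From now on all vectors and coefficients are the computed ones. Let $\Xi_j$ and $\xi_j$ be the local errors that must be added to the two right-hand sides of (2). Define the gap

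$$E_j=BZ_j-Z_jJ-z_jf^T,\qquad E_{-1}=0.$$

Substituting (2) gives

$$\delta_jE_{j+1}=E_j(J-\gamma_jI)-\delta_{j-1}E_{j-1}+\Theta_{j+1},\qquad \Theta_{j+1}=B\Xi_j-\Xi_jJ-\xi_jf^T. \tag{3}$$

The defect in the Lanczos relation is

$$(B-\gamma_jI)v_j-\delta_{j-1}v_{j-1}-\delta_jv_{j+1}=(E_j-\Xi_j)e_0. \tag{4}$$

Equation (3) is the Lanczos recurrence with $J$ in place of $B$. Local errors are thus multiplied by associated Lanczos polynomials evaluated at the shifts. The CG coefficients are chosen without regard to these values.

### 3.2 A lower bound for exact reformulations

The difficulty cannot be removed by choosing other shifts or bases, even adaptively. Consider a deterministic method that accesses $A$ only through successive products $Ay_0,Ay_1,\dots$. We call it an *exact pipelined method of length $l$* if the following hold in exact arithmetic, as long as the Krylov subspace is not exhausted.

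1. Every product extends the subspace: $y_i=\pi_i(A)b$ with $\deg\pi_i=i$.
2. The polynomial $\pi_i$ is determined by the moments $b^TA^kb$ with $0\le k\le\max(0,2(i-l))$. It may also depend on data fixed in advance, such as $n$ and an interval containing the spectrum.
3. The $j$-th CG iterate $x_j$, its residual $r_j$, and the corresponding Lanczos vectors and coefficients are produced after a number of products that is bounded independently of the problem.

The moments in condition 2 carry all the information in the dot products among $b,Ay_0,\dots,Ay_{i-l-1}$. These are the dot products that can have arrived if a reduction lasts for $l$ SpMVs. Storage and scalar work are unrestricted. The class contains the methods of [2], [3], [4] and [7], used without restarts or residual replacement.

A *one-error run* is a run in which every operation is exact, except that one product $Ay_i$ has an error of norm $\epsilon\|y_i\|$.

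**Theorem 1.** *Fix an exact pipelined method of length $l\ge1$.*

*(a) For every $j$ and all sufficiently small $\epsilon$, there is a problem with spectrum in $(\frac12,\frac32)$ and a one-error run for which*

$$\|(B-\gamma_jI)v_j-\delta_{j-1}v_{j-1}-\delta_jv_{j+1}\|\ge2^j\epsilon.$$

*(b) Let $q=\lfloor(2l+1)/3\rfloor$, $j=2l+1-q$ and $\kappa\ge8$. For all sufficiently small $\epsilon$, there is a problem with spectrum in $(2/\kappa,2)$ and a one-error run for which*

$$\|b-Ax_j-r_j\|\ge10^{-4}(\kappa/192)^q\,\epsilon\,\|A^{-1}b\|.$$

For classic CG, by comparison, the residual gap is $O(j\epsilon)$ times the largest norm of the solution and the iterates [19].

*Proof.* Take an exact run on a symmetric matrix $A'$, with linearly independent inputs $y_0,\dots,y_{N-1}$. Here $N\ge j+2$ is large enough for the required outputs, and $n>N$. Fix $i<N$. Let $u$ be the vector in the span of the inputs with $u^Ty_i=\|y_i\|$ and $u^Ty_k=0$ for $k\ne i$. Let $w$ be a unit vector orthogonal to that span, and put

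$$A=A'-\epsilon(wu^T+uw^T).$$

Then $A'y_k=Ay_k$ for $k\ne i$, while $A'y_i=Ay_i+\epsilon\|y_i\|w$. The exact run on $A'$ is therefore a one-error run on $A$. For every $y$ in the span,

$$\|(A-A')y\|=\epsilon|u^Ty|. \tag{5}$$

The defect in (a) is thus $\epsilon|u^Tv_j|$, and the gap in (b) is $\epsilon|u^Tx_j|$. Strict bounds on the spectrum and on the solution norm pass from $A'$ to $A$ for small $\epsilon$. It remains to choose $A'$, $b$ and $i$.

(a) Take $i=0$ and $b=e_0$. Let $B'=A'-I$ be tridiagonal, with off-diagonal entries $1/8$ and diagonal entries $\gamma_k\in\{\pm1/4\}$. The spectrum of $A'$ lies in $(\frac12,\frac32)$, and $|u^Tv_0|=1$. Moreover,

$$u^Tv_{k+1}=8\,u^TB'v_k-8\gamma_k\,u^Tv_k-u^Tv_{k-1}.$$

For $\deg p\le k+1$, the number $u^Tp(A')b$ is determined by $p$ and $\pi_0,\dots,\pi_{k+1}$. By condition 2, these polynomials depend only on moments of order at most $2k$, hence only on $\gamma_0,\dots,\gamma_{k-1}$. The three dot products on the right are therefore independent of $\gamma_k,\gamma_{k+1},\dots$.

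The two choices of $\gamma_k$ give values of $u^Tv_{k+1}$ that differ by $4|u^Tv_k|$. One of them gives $|u^Tv_{k+1}|\ge2|u^Tv_k|$. Choosing the signs successively proves (a).

(b) Put $s=2(l-q)+1$, so that $q\le s\le q+2$ and $j=s+q$. We use a standard pair of moment-matching node sets. Each of the polynomials

$$Q_\pm(t)=\mathcal T_s(3-2t)\pm\tfrac12$$

has $s$ simple zeros in $(1,2)$. They differ by a constant, so by Newton's identities their zeros have equal power sums of orders $0,\dots,s-1$.

Define two diagonal problems, one for each sign, by the following eigenvalues and weights. The weights are the squared components of $b$.

* There are $q$ distinct eigenvalues $t_1,\dots,t_q\in(2/\kappa,4/\kappa)$, each with weight $1/(q\kappa^2)$.
* There are $N$ distinct eigenvalues in $(\frac12,1)$, each with a small weight $\omega>0$.
* The remaining eigenvalues are the zeros of $Q_\pm$. Their weights tend to $1/s$ as $\omega\to0$, and solve the Vandermonde system that makes the moments of orders $0,\dots,s-1$ independent of $\omega$.

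The first two groups are the same for both signs. For small $\omega$ all weights are positive and the solution has norm below 2. Since $2(j-1-l)=s-1$, the polynomials $\pi_0,\dots,\pi_{j-1}$ depend neither on the sign nor on $\omega$.

Take $i=q-1$. Rescaling the inputs changes $u$ at most in sign, so we may take the $\pi_k$ monic. For $\deg p<j$, let $\Lambda(p)$ be the coefficient of $\pi_{q-1}$ in the expansion of $p$. Then $u^Tp(A')b=\|y_{q-1}\|\Lambda(p)$.

At $\omega=0$ exactly $j$ eigenvalues have positive weight, and the Galerkin system of order $j$ is nonsingular. As $\omega\to0$, the polynomial representing $x_j$ therefore tends to

$$\chi_\pm(t)=\frac{1-S(t)Q_\pm(t)/Q_\pm(0)}{t},\qquad S(t)=\prod_{k=1}^q(1-t/t_k).$$

These polynomials satisfy

$$Q_+(0)\chi_+-Q_-(0)\chi_-=\frac{1-S(t)}t.$$

The right side has degree $q-1$, so $\Lambda$ returns its leading coefficient, whose modulus exceeds $(\kappa/4)^q$. Both numbers $Q_\pm(0)$ are positive, and their sum is $2\mathcal T_s(3)\le6^s$. For one of the two signs, therefore,

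$$|\Lambda(\chi_\pm)|\ge6^{-s}(\kappa/4)^q.$$

To bound $\|y_{q-1}\|$, let $\theta_1,\dots,\theta_s$ be the zeros of that $Q_\pm$. Its leading coefficient has modulus $4^s/2$, and $|Q_\pm'(\theta_k)|\ge\sqrt3\,s$. Interpolate the monic polynomial $t^{s-q}\pi_{q-1}(t)$ at these zeros and compare leading coefficients. This gives

$$1\le\frac{8^s}{s}\sum_k|\pi_{q-1}(\theta_k)|\le8^s\lim_{\omega\to0}\|y_{q-1}\|.$$

Hence the limit of $|u^Tx_j|/2$ is at least $48^{-s}(\kappa/4)^q/2\ge(\kappa/192)^q/4608$. Fixing a small $\omega$ proves (b). ∎

**Remark 1. Consequence for the recurrences of [4].** Lemma 1 of [4], which is stated there without a written proof, treats the gaps between consecutive bases as local errors. By Theorem 1(a), it cannot hold with a constant polynomial in $j$.

For that algorithm the residual gap is also explicit. Every $\pi_i$ with $i\ge1$ vanishes at $\sigma_0$. Thus (5) with $i=0$ gives the gap $\epsilon\|b\|\,|1-R_j(\sigma_0)|/\sigma_0$, where $R_j$ is the CG residual polynomial for $A'$. If the eigenvalues of $A'$ present in $b$ lie below $\sigma_0/3$, then $|R_j(\sigma_0)|\ge2^j$. These worst cases do not contradict the experiments in [4].

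## 4 Deriving a provably stable method

### 4.1 The regularized Gram recurrence

Since $X_{j+1}=Y_jK_jD_j$, the Gram matrix of $X_{j+1}$ follows from that of $X_j$ and the $2l+1$ dot products $Y_j^Tz_j$. We use this recurrence and add $\eta^2I$ at every step, where $\eta>0$ is small.

Let $k_j$ be the first column of $K_j$ with $\gamma_j$ replaced by zero, so that $K_je_0=k_j-\gamma_je_0$. Only one triangle of each symmetric matrix is computed.

**Algorithm 1.** Regularized $l$-length pipelined CG. Input: $A,b,l,m,\eta$.

*Start.* Set $\zeta_0=\|b\|$ and $v_0=b/\zeta_0$. Compute $Z_0$ and $z_0$ by the recurrence for the $P_k$. Set $G_0=X_0^TX_0+\eta^2I_{2l}$, $x_0=p_{-1}=0$ and $d_{-1}=1$.

*For $j=0,\dots,m-1$:*

1. $H_j=\begin{pmatrix}G_j&X_j^Tz_j\\ z_j^TX_j&z_j^Tz_j\end{pmatrix}$.
2. $\gamma_j=e_0^TH_jk_j$.
3. $\tilde G_{j+1}=K_j^TH_jK_j+\eta^2I_{2l}$.
4. $\delta_j=\sqrt{(\tilde G_{j+1})_{00}}$ and $G_{j+1}=D_j\tilde G_{j+1}D_j$.
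5. Compute $Z_{j+1}$ and $z_{j+1}$ by (2), and set $v_{j+1}=Z_{j+1}e_0$.
6. $d_j=1+\gamma_j-\delta_{j-1}^2/d_{j-1}$ and $p_j=(v_j-\delta_{j-1}p_{j-1})/d_j$.
7. $x_{j+1}=x_j+\zeta_jp_j$ and $\zeta_{j+1}=-\delta_j\zeta_j/d_j$.

Lines 6 and 7 are the D-Lanczos updates used in [3], [4]. For $\eta=0$ and in exact arithmetic, $G_j=X_j^TX_j$ and the algorithm is CG. For $\eta>0$ it is not an exact reformulation of CG, which is how it escapes Theorem 1.

### 4.2 Overlap, computational costs and storage

Algorithm 1 specifies the formulas. To hide the reductions, the scalar entries are evaluated in the following order, which does not affect their computed values.

Give *level* $k$ to columns $k$ and $l+k$ of $Y_j$, for $k<l$, and give level $l$ to $z_j$. The level of an entry of $H_j$ or $G_j$ is the larger of its row and column levels. Its *stage* is $j$ plus its level.

A column of $K_j$ of level $k$ is supported on rows of level at most $k+1$. An entry of $G_{j+1}$ therefore depends only on entries of $H_j$ of the same or an earlier stage, and on $\delta_{j-1},\gamma_j,\delta_j$. The coefficients $\gamma_j,\delta_j$ require only entries of $H_j$ of level at most one. Hence $\gamma_j$, $\delta_j$ and all entries of stage $j+1$ can be evaluated once the dot products of stage at most $j+1$ have arrived.

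The dot products of stage $j+1$ are started, as a single reduction, after the $(j+1)$-th SpMV. Here the $l$ start-up products are included in the count. The coefficients $\gamma_j,\delta_j$ are first needed after the product $Bz_j$, which is the $(l+j+1)$-th. Each of these reductions thus overlaps $l$ SpMVs, as in [4]. A stage contains $O(l^2)$ entries, each costing $O(1)$ scalar operations.

| Method | SpMVs | Reductions | Dot products | AXPYs | Stored vectors |
|---|---|---|---|---|---|
| [4, Alg. 2] | 1 | 1 | $l+1$ | $2l+O(1)$ | $4l+O(1)$ |
| Algorithm 1 | 1 | 1 | $2l+1$ | $3l+O(1)$ | $2l+O(1)$ |

*Table 1. Work per iteration and storage. In Algorithm 1, $Z_{j+1}$ overwrites $Z_{j-1}$.*

### 4.3 Rounding error analysis

The phantom components are used only in the analysis. Partition the identity matrix of order $2l(m+1)$ into blocks $\Omega_0,\dots,\Omega_m$ of $2l$ columns. Using the computed coefficients, define exactly

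$$\Psi_0=\eta\Omega_0,\qquad \Psi_{j+1}=(\Psi_jM_j+\eta\Omega_{j+1})D_j,\qquad \phi_j=\Psi_je_0. \tag{6}$$

Note that $\Omega_i^T\Psi_j=0$ for $i>j$. Put

$$\mathcal J=I_{2(m+1)}\otimes J,\qquad \hat B=B\oplus\mathcal J,\qquad \hat A=I+\hat B,\qquad \hat v_j=\begin{pmatrix}v_j\\ \phi_j\end{pmatrix}.$$

The eigenvalues of $\hat A$ are those of $A$ together with the $l$ shifts.

The next lemma says that the gaps are a linear image of the phantom components, and that the single vector $\phi_j$ controls the first block of $\Psi_j$.

**Lemma 3.** *Let $\Theta_0=E_0$ and $\boldsymbol\Theta_j=\sum_{i\le j}[\Theta_i,0]\,\Omega_i^T$. Then*

$$[E_j,E_{j-1}]=\eta^{-1}\boldsymbol\Theta_j\Psi_j, \tag{7}$$

$$\mathcal J\Psi_j=\Psi_j(J\oplus J),\qquad \Psi_je_k=P_k(\mathcal J)\phi_j\quad(k<l). \tag{8}$$

*Proof.* Equation (3) reads

$$[E_{j+1},E_j]=([E_j,E_{j-1}]M_j+[\Theta_{j+1},0])D_j.$$

Comparison with (6) gives (7) by induction. Next, $\mathcal J\Omega_i=\Omega_i(J\oplus J)$, and $J\oplus J$ commutes with $M_j$ and $D_j$. This gives the first identity in (8). The second follows from $e_k=P_k(J)e_0$. ∎

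**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $A$ be symmetric with spectrum in $[0,2]$, let $m\ge l$, and suppose*

$$(l\epsilon)^{1/3}\le\eta\le c/m^3. \tag{9}$$

*Then lines 1–5 of Algorithm 1 have the following properties in finite precision.*

*(a) No breakdown occurs. For $j<m$ we have $\eta/2\le\delta_j\le2$ and $|\gamma_j|\le2$, and for $j\le m$ we have $\|v_j\|\le1.1$.*

*(b) For $j<m$,*

$$\|(B-\gamma_jI)v_j-\delta_{j-1}v_{j-1}-\delta_jv_{j+1}\|\le C\sqrt{ml}\;\epsilon/\eta.$$

*(c) The numbers $1+\gamma_j$ and $\delta_j$, $j<m$, are the exact Lanczos coefficients of a symmetric matrix $\tilde A$ with starting vector $\tilde v=(\hat v_0/\|\hat v_0\|,0,\dots,0)$, where*

$$\|\tilde A-I_{m+1}\otimes\hat A\|\le\rho:=Cm^3\eta.$$

*In particular, every eigenvalue of $\tilde A$ lies within $\rho$ of an eigenvalue of $A$ or of a shift.*

*Proof.* Define

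$$\Delta_j=G_j-X_j^TX_j-\Psi_j^T\Psi_j,\qquad \theta=C_1l\epsilon/\eta^2\le C_1\eta.$$

The absolute constant $C_1$ is fixed in Step 2. The constant $c$ is chosen afterwards, so we may assume $\theta\le1/10$.

We prove by induction on $j\le m$ that the first $j$ steps are completed, that $|\gamma_i|,\delta_i\le2$ for $i<j$, and that for $i\le j$:

$$\text{all columns of }Y_i\text{ and }\Psi_i\text{ have norm at most }2, \tag{10}$$

$$-\theta\,\Psi_i^T\Psi_i\preceq\Delta_i\preceq\theta\,\Psi_i^T\Psi_i,\qquad |(G_i)_{00}-1|\le2\eta^2. \tag{11}$$

Observe that (11) implies $\|v_i\|^2+(1-\theta)\|\phi_i\|^2\le1+2\eta^2$, and hence

$$\|v_i\|\le1.1,\qquad\|\phi_i\|\le1.1. \tag{12}$$

For $j=0$, apply Lemma 1 successively to the start-up vectors. Their norms are at most 2, and the columns of $E_0$ are $O(\epsilon)$. The entries of $\Delta_0$ are $O(\epsilon)$, while $\Psi_0^T\Psi_0=\eta^2I$. Thus (10) and (11) hold if $C_1$ is large enough. Now assume the claims for some $j<m$.

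*Step 1: the square root exists.* By (10) and (11), the entries of $\Delta_j$ have modulus at most $4\theta$, and those of $G_j$ at most 9. The columns of $K_j$ have at most four nonzero entries. Hence $\gamma_j$ and the entries of $H_j$ and $\tilde G_{j+1}$ are $O(1)$, and the local error in each is $O(\epsilon)$. These constants do not depend on $C_1$. Entrywise,

$$\tilde G_{j+1}=(Y_jK_j)^T(Y_jK_j)+M_j^T(\Psi_j^T\Psi_j+\Delta_j)M_j+\eta^2I+O(\epsilon). \tag{13}$$

The first two terms are positive semidefinite, and $\epsilon\le\eta^3$. So $(\tilde G_{j+1})_{00}\ge\eta^2/2$. It follows that $\eta/2\le\delta_j=O(1)$ and $(G_{j+1})_{00}=1+O(\epsilon)$.

*Step 2: the regularization dominates the errors in the Gram matrix.* Division by $\delta_j$ commits only relative errors. Hence $\xi_j$ and the columns of $\Xi_j$ are $O(\epsilon)$, and entrywise

$$D_j^{-1}G_{j+1}D_j^{-1}=\tilde G_{j+1}+O(\epsilon).$$

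We also have the exact relations

$$X_{j+1}D_j^{-1}=Y_jK_j+[\Xi_j,0],$$

$$D_j^{-1}\Psi_{j+1}^T\Psi_{j+1}D_j^{-1}=M_j^T\Psi_j^T\Psi_jM_j+\eta^2I. \tag{14}$$

Combining them with (13) yields

$$D_j^{-1}\Delta_{j+1}D_j^{-1}=M_j^T\Delta_jM_j+N_j,$$

where $N_j$ is symmetric of order $2l$ with entries $O(\epsilon)$. Fix $C_1$ so that $\|N_j\|\le C_1l\epsilon=\theta\eta^2$. Comparison with (14) proves (11), and hence (12), at index $j+1$. The same $\theta$ serves at every step, so this relative error does not accumulate.

*Step 3: the gaps stay small.* By (8) and (12), the first $l$ columns of $\Psi_j$ and of $\Psi_{j+1}$ have norm at most $1.1\sqrt2$. By (6), the last $l$ columns of $\Psi_{j+1}$ have norm at most $1.1\sqrt2+\eta\le2$.

The matrix $\boldsymbol\Theta_{j+1}$ has at most $(m+1)l$ nonzero columns, each of norm $O(\epsilon)$. By (7), every column of $E_i$, for $i\le j+1$, has norm at most

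$$g=O(\sqrt{ml}\,\epsilon/\eta)=O(\sqrt{m/l}\;\eta^2). \tag{15}$$

In particular $g=O(\eta)$ and $l^2g=O(m^2\eta^2)$. Lemma 1 bounds the columns of $[Z_{j+1},z_{j+1}]$ by $1.1\sqrt2+2l^2g\le2$. This proves (10) at index $j+1$. Equations (4) and (15) prove (b) at index $j$.

*Step 4: the extended vectors satisfy Paige's conditions.* By (11) and (12), $\|\hat v_i\|^2=1+O(\eta)$ for $i\le j+1$. Put

$$\hat Y_j=\begin{pmatrix}X_j&z_j\\ \Psi_j&0\end{pmatrix}.$$

Then $\hat v_j=\hat Y_je_0$, and entrywise $H_j=\hat Y_j^T\hat Y_j+O(\eta)$. By (2) and (6),

$$\delta_j\hat v_{j+1}=\hat Y_j(k_j-\gamma_je_0)+O(\eta). \tag{16}$$

The upper block of $\hat Y_jk_j$ is $Bv_j-E_je_0-\delta_{j-1}v_{j-1}$. By (6) and (8), its lower block is $\mathcal J\phi_j-\delta_{j-1}(\phi_{j-1}+\eta\Omega_je_l)$. Therefore

$$\delta_j\hat v_{j+1}=(\hat B-\gamma_jI)\hat v_j-\delta_{j-1}\hat v_{j-1}+O(\eta).$$

Multiplying (16) by $\hat v_j^T$ and using line 2 of the algorithm gives

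$$\delta_j\hat v_j^T\hat v_{j+1}=e_0^TH_jk_j-\gamma_j(G_j)_{00}+O(\eta)=O(\eta).$$

The same estimates hold at all earlier indices. They persist when the $\hat v_i$ are normalized, since the coefficients are $O(1)$.

*Step 5: closing the induction.* Apply Lemma 2 with $k=j+1$ and $\nu=O(\eta)$. It shows that $\gamma_j$ and $\delta_j$ are exact Lanczos coefficients of a matrix of norm at most $1+O(m^3\eta)\le2$. Hence $|\gamma_j|,\delta_j\le2$, which completes the induction and proves (a) and (b). The case $k=m$ gives (c) with $\tilde A=I+\tilde B$. ∎

Theorem 2 does not use definiteness. After shifting and scaling, it provides a pipelined Lanczos method for any symmetric matrix.

## 5 Convergence and attainable accuracy

Choose $\lambda>0$ such that the eigenvalues of $A$ and the shifts lie in $[\lambda,2-\lambda]$. If $A$ is positive definite with condition number $\kappa$ and is scaled so that $1\le\|A\|\le3/2$, one can take

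$$1/\lambda=O(\kappa+l^2).$$

With the choice $\eta=(l\epsilon)^{1/3}$, the algorithm does not need to know $\lambda$.

Let $x=A^{-1}b$. Let $\mathcal I$ be the union of the closed intervals of radius $\rho$ around the eigenvalues of $A$ and the shifts, and define

$$\mathcal M_j=\min_{\deg R\le j,\ R(0)=1}\ \max_{t\in\mathcal I}|R(t)|.$$

### 5.1 The residual bound

**Theorem 3.** *Let $m\ge l$ and $(l\epsilon)^{1/3}\le\eta\le c\lambda/m^3$, where $c$ is a sufficiently small absolute constant. Then Algorithm 1 does not break down, and for $1\le j\le m$ its computed quantities satisfy*

$$|\zeta_j|\le3\lambda^{-1/2}\mathcal M_j\|b\|,\qquad
\|b-Ax_j-\zeta_jv_j\|=O\!\left(m\sqrt l\,\frac\epsilon\eta\right)\|x\|.$$

*Proof.* For small $c$ we have $\rho\le\lambda/2$. The spectra of $\tilde A$ and of all $T_j$ then lie in $[\lambda/2,2]$. Note that $m\epsilon/\lambda$ is small.

*Pivots.* The rounding errors in the formula for $d_i$ can be moved into $1+\gamma_i$ and $\delta_{i-1}^2$. By induction, $d_0,\dots,d_{j-1}$ are the exact pivots of a symmetric tridiagonal matrix $T_j'$ with $\|T_j'-T_j\|=O(\epsilon)$. Its eigenvalues, and therefore its pivots, lie in $[\lambda/4,3]$. So no division fails, and

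$$|\zeta_j|=(1+O(m\epsilon))\frac{\zeta_0\delta_0\cdots\delta_{j-1}}{\det T_j'}
=(1+O(m\epsilon/\lambda))\frac{\zeta_0\delta_0\cdots\delta_{j-1}}{\det T_j}.$$

The last fraction is the residual norm of exact CG for $\tilde A\tilde x=\zeta_0\tilde v$. By optimality in the energy norm, it is at most $2\lambda^{-1/2}\mathcal M_j\zeta_0$. This proves the first bound.

*The coefficient vector.* Let $U_j$ be upper bidiagonal of order $j$, with diagonal $d_i$ and superdiagonal $\delta_i$. It is within $O(\epsilon)$ of the factor $U'$ in $T_j'=U'^T\mathrm{diag}(d_i)^{-1}U'$, and $\|U'^{-1}\|\le4/\lambda$. Hence $\|U_j^{-1}\|=O(1/\lambda)$. Define exactly

$$h_j=U_j^{-1}(\zeta_0,\dots,\zeta_{j-1})^T.$$

Let $L_j$ be unit lower bidiagonal with subdiagonal $-\zeta_{i+1}/\zeta_i=(1+O(\epsilon))\delta_i/d_i$. Positivity of the pivots gives $\delta_{i-1}^2/d_{i-1}=O(1)$ for $i<j$. Consequently

$$L_jU_jh_j=\zeta_0e_0,\qquad \|L_jU_j-T_j\|=O(\epsilon). \tag{17}$$

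Thus $\|h_j\|\le2\|\zeta_0T_j^{-1}e_0\|$, which is twice the norm of the exact CG iterate for $\tilde A$. The Euclidean error of exact CG decreases monotonically [1], so $\|h_j\|\le4\|\tilde x\|$. By Theorem 2(c) and $\|\phi_0\|=\eta$,

$$\|h_j\|=O\big(\zeta_0\|\hat A^{-1}\hat v_0\|\big)=O\big(\zeta_0\|A^{-1}v_0\|+\zeta_0\eta/\lambda\big)=O(\|x\|).$$

*The iterate.* Put $V_j=[v_0,\dots,v_{j-1}]$ and $\Pi_j=[p_0,\dots,p_{j-1}]$. Line 6 gives

$$\|\Pi_jU_j-V_j\|_F=O(\epsilon)(\|V_j\|_F+\|\Pi_j\|_F).$$

It follows that $\|\Pi_j\|_F=O(\sqrt m/\lambda)$, and then

$$\sum_{i<j}\zeta_ip_i=\Pi_jU_jh_j=V_jh_j+O(\sqrt m\,\epsilon/\lambda)\|x\|.$$

All these partial sums, and hence their terms, have norm $O(\sqrt m)\|x\|$. Accumulating them in line 7 adds an error $O(m^{3/2}\epsilon)\|x\|$. Since $\eta\le c\lambda/m^3$, we conclude that

$$x_j=V_jh_j+O(\epsilon/\eta)\|x\|.$$

*The residual.* By Theorem 2(b),

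$$AV_j=V_jT_j+\delta_{j-1}v_je_{j-1}^T+F_j,\qquad\|F_j\|=O(m\sqrt l\,\epsilon/\eta).$$

Multiply this identity by $h_j$. By (17), $V_jT_jh_j=b+O(\sqrt m\,\epsilon)\|x\|$. By line 7, $\delta_{j-1}e_{j-1}^Th_j=-\zeta_j+O(\epsilon)\|x\|$. The second bound follows. ∎

**Remark 2. Comparison with exact methods.** Fix $\eta=c\lambda/m^3$ and let $\epsilon\to0$. With the scaling above, the amplification factor in the residual gap is $O(m^4\sqrt l\,(\kappa+l^2))$. At a fixed iteration count it is linear in $\kappa$ for every $l$. By Theorem 1(b), every exact pipelined method has a factor of order at least $\kappa^{\lfloor(2l+1)/3\rfloor}$ within $2l$ iterations.

**Remark 3. The cost of the phantom eigenvalues.** Let $0<\tau<1$, and let $R$ have degree $k$ with $R(0)=1$. Suppose that $|R|\le\tau$ on the intervals around the eigenvalues of $A$, and $|R|\le\Gamma$ on $[0,2]$.

The polynomial $\mathcal T_l(1-t)$ equals 1 at zero and is bounded by 1 on $[0,2]$. By Markov's inequality, it is at most $l^2\rho$ in modulus on the intervals around the shifts. Here $l^2\rho<1$, because $2\rho\le\lambda\le\pi^2/(8l^2)$. Multiplying $R$ by a power of this polynomial gives

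$$\mathcal M_{k+ls}\le\tau\qquad\text{for}\qquad s=\left\lceil\frac{\log(\Gamma/\tau)}{\log(1/(l^2\rho))}\right\rceil.$$

For the Chebyshev polynomial behind the usual $\sqrt\kappa$ bound, $\Gamma=1$ and the cost is additive. If the zeros of $R$ lie in $[\lambda/2,2]$, then $\Gamma\le(4/\lambda)^k$. Bounds that exploit clusters and outliers therefore also carry over, although their delay can grow in proportion to $l$.

### 5.2 Full accuracy after one restart

**Corollary 1.** *Let $\epsilon\le c\lambda^9$ for a sufficiently small absolute constant $c$, and take $\eta=(l\epsilon)^{1/3}$. Run Algorithm 1 until $|\zeta_j|\le(\epsilon/\eta)\zeta_0$. Compute the residual explicitly, solve for a correction in the same way, and add it. Each run takes at most $m=\lceil2\lambda^{-1/2}\log(1/\epsilon)\rceil$ iterations, and the result $\bar x$ satisfies*

$$\|b-A\bar x\|=O(\epsilon)\|x\|.$$

*Proof.* Since $\lambda\le\pi^2/(8l^2)$, we have $m\ge l$. The hypothesis of Theorem 3 holds when $\epsilon\log^9(1/\epsilon)$ is at most a small multiple of $\lambda^8$, and this follows from $\epsilon\le c\lambda^9$. The Chebyshev bound on $[\lambda/2,2]$ gives $\mathcal M_m\le2e^{-m\sqrt\lambda}\le2\epsilon^2$. So the stopping test is met within $m$ iterations.

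Put $\chi=m\sqrt l\,\epsilon/\eta$. The first result $x'$ satisfies $\|b-Ax'\|=O(\chi)\|x\|$. As $\chi/\lambda$ is small, $\|x'\|=O(\|x\|)$. The computed residual is therefore $r=b-Ax'+O(\epsilon)\|x\|$. If $r=0$ we are done. Otherwise the correction $x''$ satisfies

$$\|r-Ax''\|=O(\chi)\|A^{-1}r\|=O(\chi^2/\lambda)\|x\|.$$

Finally, $\chi^2/\lambda=\epsilon\,m^2\eta/\lambda\le\epsilon$, and rounding the sum $x'+x''$ contributes $O(\epsilon)\|x\|$. ∎

Thus $O(\log(2n\kappa l))$ bits of precision suffice for a pipeline of length $l$ to reach a backward error of the order of the error in a single SpMV.

## 6 Conclusions

A deterministic pipelined method that reproduces CG exactly and has no redundant SpMV can amplify small rounding errors exponentially. For the recurrences of Cools, Cornelis and Vanroose, the amplification takes place at the shifts. A regularized Gram recurrence makes the iteration treat the shifts as additional eigenvalues, and this bounds the gaps and prevents square root breakdown.

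The resulting method keeps one SpMV, one hidden reduction and $O(l)$ vector operations per iteration. Under the stated precision conditions it has a Greenbaum-type backward error bound, a minimax convergence bound, and full accuracy after one restart. The price is $l$ additional spectral intervals and an interval radius proportional to $\epsilon^{1/3}$ instead of $\epsilon$.

It remains open whether the exponent $1/3$ and the exponent in Theorem 1(b) are optimal. The practical choice of $\eta$ and the parallel performance of the method have yet to be tested.
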